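# Data-Driven Bandwidths for Quasi-Likelihood Imputation of a Mean: Second-Order Rates and the Price of Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract:** When responses are missing at random, imputation estimators of the mean attain the same efficiency bound $\Lambda$ over a wide range of bandwidths, so first-order theory cannot choose among them. We compare estimators by their deficiency, $n^2\,\mathrm{MSE}-n\Lambda$. Responses are sub-exponential, with variance proportional to a known smooth function of the mean. The covariate density on $[0,1]^d$ is bounded above and below but need not be smooth. The selection probability is bounded below. It and the regression function have Hölder smoothness $\alpha>0$ and $\beta>0$, with $\alpha+\beta>d/2$. Let $s$ be the median of $2\beta$, $\alpha+\beta+d/2$ and $2\beta+d$. We construct a bandwidth selector for a bias-corrected, cross-fitted local quasi-likelihood imputation estimator. It needs only the bounds defining the model and a compact range for $(\alpha,\beta)$. Its deficiency is $O(n^{d/s})$ when $|\alpha-\beta|\ge d/2$, and $O\{n^{d/s}(\log n)^{(\alpha+\beta)/s}\}$ otherwise. In exponential family models, the order $n^{d/s}$ is optimal even with known smoothness, and the logarithmic factor can be reduced only at a polynomial loss on a smoother class.

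*Key words and phrases:* Adaptive estimation, bandwidth selection, deficiency, imputation, missing at random, quasi-likelihood, second-order efficiency.

## 1. Introduction

Nonparametric imputation is a standard way to estimate the mean $\theta$ of a response that is missing at random. Cheng (1994) imputed by kernel regression. Chen, Fan, Li and Zhou (2006) used the local quasi-likelihood fit of Fan, Heckman and Wand (1995) and obtained four further estimators. All five have the same asymptotic variance $\Lambda$, the nonparametric efficiency bound (Hahn (1998)).

Chen et al. stressed the role of data-driven bandwidths, but their selector is designed for the regression curve. For local linear fitting it targets the order $n^{-1/5}$, whereas their theorem on the mean assumes $nh^4\to0$. This leaves open how the data should choose a bandwidth for the mean. Since the limit law does not involve the bandwidth, the question concerns the next term of the risk.

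Ichimura and Linton (2005) and Imbens, Newey and Ridder (2005) approximated the mean squared error of particular estimators and derived rules for tuning them. Newey and Robins (2018) obtained fast remainder rates by cross-fitting. These results do not compare the risk with that of all other estimators. In the minimax theory, $\alpha+\beta=d/2$ is the threshold for root-$n$ estimation (Robins, Tchetgen Tchetgen, Li and van der Vaart (2009)). Above it, efficiency needs no smoothness of the covariate density (Liu, Mukherjee, Newey and Robins (2017)). Liu, Mukherjee, Robins and Tchetgen Tchetgen (2021) showed that unknown smoothness costs a logarithmic factor below the threshold, as Efromovich and Low (1996) had found for quadratic functionals. Above the threshold, no cost appears at first order.

Second-order minimax theory, including adaptation, is available for partially linear models and shift estimation; see Golubev and Härdle (2002), Dalalyan, Golubev and Tsybakov (2006) and Dalalyan (2007). There the second-order term is the risk of estimating one nuisance curve. Li and Simchi-Levi (2026) give second-order rates for sequential experiments, where the experimenter sets the assignment probabilities. Our problem has two unknown curves, and their interaction produces a bias.

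Our first objective is a bandwidth selector with optimal second-order risk. We work in a quasi-likelihood model with sub-exponential responses, a covariate density bounded above and below, and a selection probability bounded below. The selector adapts over any given compact set of positive Hölder indices with $\alpha+\beta>d/2$ (Theorem 3). When $|\alpha-\beta|\ge d/2$, it attains the order available with known smoothness. Otherwise it loses an explicit power of $\log n$.

Our second objective is to show that this cannot be improved. For exponential family models we prove matching lower bounds, including the power of the logarithm (Theorems 2 and 4). Thus unknown smoothness has a price inside the root-$n$ range, exactly when $|\alpha-\beta|<d/2$.

The selector builds on the method of Lepskii (1990), with two changes. Its threshold depends on an estimate of how much the two fitted curves change between neighboring bandwidths. Its decisions are also smoothed, which makes the bias of the selected fit nearly uncorrelated with the leading term of the estimator. A Cauchy–Schwarz bound on that covariance would exceed the second-order risk by a power of $n$.

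Section 2 gives the estimator and the benchmark for known smoothness. Section 3 gives the selector, and Section 4 the price of adaptation. Section 5 has concluding remarks. Conditions and proofs are in the Appendix.

## 2. Model and Methodology

### 2.1. The model

We observe independent copies $O_1,\dots,O_n$ of $O=(X,\delta,\delta Y)$. The covariate has density $f$ on $[0,1]^d$, and $P(\delta=1\mid X,Y)=\pi(X)$. Put $w=1/\pi$, and assume
$$E(Y\mid X)=m(X),\qquad \mathrm{Var}(Y\mid X)=\sigma^2V\{m(X)\},\tag{2.1}$$
with $V$ known. Write $m=\mu(\eta)$, where $\mu$ is the inverse canonical link, so that $\mu'=V(\mu)$. The function $\eta$ takes values in a known compact interval $\mathcal I$. We extend $\mu$ from $\mathcal I$ to the real line so that $\mu'$ is bounded away from zero and all derivatives of $\mu$ are bounded. This does not change the model.

The target is $\theta=E(Y)$. Let $\varphi=m(X)-\theta+\delta w(X)\{Y-m(X)\}$ and $\Lambda=E\varphi^2$. In the spirit of Hodges and Lehmann (1970), define the deficiency
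$$D_n(\hat\theta,P)=n^2E_P(\hat\theta-\theta)^2-n\Lambda.\tag{2.2}$$
When $D_n=o(n)$, the ratio $D_n/\Lambda$ is approximately the number of observations lost relative to the efficiency bound.

Let $\mathcal P(\alpha,\beta)$ be the class of laws satisfying Conditions 1 and 2 in the Appendix. Condition 1 bounds $f$, $\pi$, $\sigma^2$ and the tails of $Y$ in terms of a constant $L$. Condition 2 gives $w$ and $\eta$ Hölder smoothness $\alpha$ and $\beta$.

For lower bounds, we suppose that $V$ is the variance function of a natural exponential family $\exp\{y\eta-\Omega(\eta)\}$, such as the Bernoulli, Poisson or normal family, and that $L$ is sufficiently large. Then $\mathcal E(\alpha,\beta)\subset\mathcal P(\alpha,\beta)$ consists of the laws under which $Y$ given $X$ belongs to that family.

### 2.2. Local quasi-likelihood imputation on a partition

At level $j$, divide $[0,1]^d$ into $k_j=2^{jd}$ cubes of side $h_j=2^{-j}$. On a cube $B$ with center $x_B$, let $\mathbf X(x)$ list the monomials of degree at most $p$ in $(x-x_B)/h_j$, and write $\mathbf X_i=\mathbf X(X_i)$. Given a subsample $I$, solve
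$$\sum_{i\in I,\,X_i\in B}\delta_i\{Y_i-\mu(\gamma^T\mathbf X_i)\}\mathbf X_i=0,\tag{2.3}$$
$$\sum_{i\in I,\,X_i\in B}\mu'(\gamma^T\mathbf X_i)(1-\delta_i\lambda^T\mathbf X_i)\mathbf X_i=0.\tag{2.4}$$
If there is no unique solution $(\hat\gamma,\hat\lambda)$, or its norm exceeds a sufficiently large constant $C_0$, set it to zero. On $B$, put $\hat m_j=\mu(\hat\gamma^T\mathbf X)$ and $\hat w_j=\hat\lambda^T\mathbf X$.

Equation (2.3) is the complete-case local quasi-likelihood equation on a fixed window. The function $\hat w_j$ estimates $w$ and will be needed for bandwidth selection. The imputation estimator is
$$\hat\theta_j(I)=|I|^{-1}\sum_{i\in I}\{\delta_iY_i+(1-\delta_i)\hat m_j(X_i)\}.\tag{2.5}$$

We remove its small-sample bias by a split-sample jackknife (Quenouille (1956), Dhaene and Jochmans (2015)). Fix $\nu\in(0,1/20)$ and an integer $R\ge1/\nu$. Given a sample whose size $N$ is a multiple of $R!$, let $I_{r1},\dots,I_{rr}$ be its division into $r$ consecutive groups of equal size. Put
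$$\hat\theta_j=\sum_{r=1}^R(-1)^{r-1}\binom Rr\frac1r\sum_{a=1}^r\hat\theta_j(I_{ra}).\tag{2.6}$$
We use the levels $j_0\le j\le j_1$ for which $N^{10\nu}\le k_j\le N^{1-10\nu}$.

### 2.3. Asymptotic properties

Let $\mathcal S_j$ be the space of piecewise polynomials of degree at most $p$ at level $j$. The population fits $\eta_j,w_j\in\mathcal S_j$, with $m_j=\mu(\eta_j)$ and $V_j=\mu'(\eta_j)$, are defined by
$$E\{\pi(m-m_j)g\}=0,\qquad E\{\pi V_j(w-w_j)g\}=0\qquad(g\in\mathcal S_j).\tag{2.7}$$
With $\|\cdot\|$ the Lebesgue $L^2$ norm, put
$$x_j=N\|m-m_j\|^2,\qquad y_j=N\|w-w_j\|^2,\qquad b_j=NE(m_j-m).$$

**Theorem 1.** *Under Condition 1, there are constants $C,c>0$ such that, for large $N$ and $j_0\le j\le j_1$,*
$$D_N(\hat\theta_j,P)\le C(k_j+x_j+b_j^2)-cy_j,\qquad b_j^2\le Cx_jy_j.\tag{2.8}$$

The product form of the bias is known for least squares imputation; see Imbens et al. (2005) and Han and Ding (2026). The negative term arises because the weights $w_j$ are less variable than $w$. Its derivation uses the quasi-likelihood weight $V_j$ in (2.7).

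### 2.4. Optimal bandwidth for known smoothness

Define $s=s(\alpha,\beta)=\operatorname{median}\{2\beta,\ \alpha+\beta+d/2,\ 2\beta+d\}$. Let $\Theta$ be a compact subset of $\{\alpha>0,\ \beta>0,\ \alpha+\beta>d/2\}$. Since $s>d$ there, we can and do choose $p$ and $\nu$ so that, throughout $\Theta$,
$$p+1\ge\alpha\vee\beta,\qquad 10\nu<\frac ds<1-10\nu,\qquad \frac d{2(\alpha\wedge\beta)+d}<1-10\nu.\tag{2.9}$$

**Theorem 2.** *Let $(\alpha,\beta)\in\Theta$ and let $n$ be large.*

*(a) With a suitable bandwidth of order $n^{-1/s}$, the estimator (2.6), computed after discarding fewer than $R!$ observations, has $\sup_{\mathcal P(\alpha,\beta)}D_n\le Cn^{d/s}$.*

*(b) In the exponential family model, every estimator has $\sup_{\mathcal E(\alpha,\beta)}D_n\ge cn^{d/s}$.*

This bandwidth has the curve-optimal order $n^{-1/(2\beta+d)}$ exactly when $\alpha\ge\beta+d/2$.

## 3. Estimation of Bias and Variance and Bandwidth Selection

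### 3.1. Comparing neighboring bandwidths

The change in bias between levels $j$ and $j+1$ is estimated by
$$S_j=N(\hat\theta_{j+1}-\hat\theta_j).$$
Put $\mathbf F_j=(m_j,w_j)$ and $e_j=N\|\mathbf F_{j+1}-\mathbf F_j\|^2$. The variance of $S_j$ is $O(k_j+e_j)$. Let $\hat{\mathbf F}_j$ and $\hat{\mathbf F}_j'$ be the fits $(\hat m_j,\hat w_j)$ from the two halves of the sample, and put
$$\hat e_j=N\langle\hat{\mathbf F}_{j+1}-\hat{\mathbf F}_j,\ \hat{\mathbf F}'_{j+1}-\hat{\mathbf F}'_j\rangle,\qquad \hat u_j=\max(\hat e_j/k_j+N^{-\nu},\,N^{-1}).$$

### 3.2. Bandwidth selection

Fix smooth nonincreasing functions $\Phi$ and $\Psi$ that equal one on $[0,1]$, with $\Phi(t)=0$ and $\Psi(t)=1/t$ for $t\ge2$. For a constant $A$, define
$$\omega_j=\Psi\Big(\frac{\hat u_j}A\Big)\,\Phi\Big(\frac{S_j^2}{Ak_j\tau(\hat u_j)}\Big),\qquad \tau(u)=(1+u)\log(3+1/u).\tag{3.1}$$
Start at the finest level $j_1$. From level $j+1$, move to level $j$ with probability $\omega_j$, and otherwise stop. Stop also on reaching $j_0$. The final level is $\hat\jmath$.

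When $\hat u_j$ is polynomially small, (3.1) uses the usual logarithmic threshold. When $\hat u_j$ is of order one, it tolerates a small constant probability of stopping too early. The cost of doing so is either of the optimal order or offset by the negative term in (2.8).

Finally, let $N$ be the largest multiple of $R!$ not exceeding $n/3$, and form three disjoint folds of size $N$. With superscripts denoting folds modulo 3, define
$$\hat\theta_{AD}=\frac13\sum_{a=1}^3\hat\theta^{(a)}_{\hat\jmath^{(a+1)}}.\tag{3.2}$$

**Theorem 3.** *Suppose (2.9) holds and $A$ is sufficiently large, depending only on the constants in Condition 1 and in the construction. For every $(\alpha,\beta)\in\Theta$ there is $C_*<\infty$ such that, for large $n$,*
$$\sup_{P\in\mathcal P(\alpha,\beta)}D_n(\hat\theta_{AD},P)\le C_*\psi_n,\qquad
\psi_n=\begin{cases}n^{d/s},&|\alpha-\beta|\ge d/2,\\ n^{d/s}(\log n)^{(\alpha+\beta)/s},&|\alpha-\beta|<d/2.\end{cases}$$

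Averaging (3.2) over the randomization gives a deterministic mixture of bandwidths. By Jensen's inequality, it obeys the same bound.

## 4. The Price of Adaptation

**Theorem 4.** *Consider the exponential family model, with $\alpha+\beta>d/2$ and $|\alpha-\beta|<d/2$, and let $s=s(\alpha,\beta)$. Obtain $(\alpha',\beta')$ by increasing the larger of the two indices, or either one if they are equal. Suppose that, for some $\iota>0$ and all large $n$,*
$$\sup_{P\in\mathcal E(\alpha',\beta')}D_n(\hat\theta,P)\le n^{d/s-\iota}.$$
*Then $\sup_{P\in\mathcal E(\alpha,\beta)}D_n(\hat\theta,P)\ge c\,n^{d/s}(\log n)^{(\alpha+\beta)/s}$ for some $c>0$ and all large $n$.*

Here $s(\alpha',\beta')>s(\alpha,\beta)$. The hypothesis therefore holds for every estimator that is within a factor $n^{o(1)}$ of optimal on the smoother class.

For a scalar covariate and $\beta=2$, the results are as follows.

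| Smoothness of $\pi$ | Deficiency, smoothness known | Deficiency, smoothness unknown |
|---|---|---|
| $0<\alpha\le3/2$ | $n^{1/4}$ | $n^{1/4}$ |
| $\alpha=2$ | $n^{2/9}$ | $n^{2/9}(\log n)^{8/9}$ |
| $\alpha\ge5/2$ | $n^{1/5}$ | $n^{1/5}$ |

## 5. Concluding Remarks

Under Conditions 1 and 2 with $\alpha+\beta>d/2$, we have determined the order of the deficiency that data-driven smoothing can achieve in exponential family models. The upper bounds need only (2.1) in place of a likelihood, and no result assumes a smooth covariate density.

The results concern orders and do not identify sharp constants. They use fixed windows, bias correction and cross-fitting, and we make no claim for the uncorrected moving-window estimator. The values of $A$ and $R$ required by the proof are conservative, and we have not studied their numerical calibration.

## Appendix. Proofs of Theorems 1–4

**Condition 1.**

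(1) Model (2.1) holds, with $V$ positive and infinitely differentiable on an open interval. The function $\eta$ takes values in a fixed nondegenerate compact interval $\mathcal I$ inside the range of the canonical link.

(2) $L^{-1}\le f\le L$, $L^{-1}\le\sigma^2\le L$ and $\pi\ge L^{-1}$.

(3) $E\{\exp(|Y|/L)\mid X\}\le L$.

**Condition 2.** The Hölder norms of $w$ of order $\alpha$ and of $\eta$ of order $\beta$ are at most $L$.

Until the lower bounds, the sample size is $N$ and is large. Constants $C,c$ depend only on $d,\mu,\mathcal I,L,p,\nu,R,C_0,\Phi,\Psi$ and on the order of any moment involved. They do not depend on $A$. Constants $C_*,c_*$ may also depend on $A,\alpha,\beta$. We write $\|\cdot\|_q$ for the $L^q(P)$ norm, and call a quantity *negligible* if it is $O(N^{-K})$ for every $K$. Put
$$V_*=V(m),\quad z_j=x_j+y_j,\quad \Delta_j=b_{j+1}-b_j,\quad \ell_j=m_j+\delta w_j(Y-m_j),$$
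$$u_j=e_j/k_j+N^{-\nu},\quad v_j=k_j(1+u_j),\quad \tau_j=\tau(u_j).$$

**Lemma 1.** *The functions $\eta_j,w_j$ are uniformly bounded. For $l\ge j$ we have $x_l\le Cx_j$, $y_l\le Cy_j$ and $e_l\le Cz_j$. Under Condition 2 and (2.9), $x_j\le CNh_j^{2\beta}$ and $y_j\le CNh_j^{2\alpha}$. Moreover:*

*(a) $b_j^2\le Cx_jy_j$ and $\Delta_j^2\le Ce_j(x_j\wedge y_j)$;*

*(b) $N\mathrm{Var}(\ell_j)\le N\Lambda+Cx_j-cy_j$ and $N\mathrm{Var}(\ell_j-\varphi)\le Cz_j$;*

*(c) $N|E\varphi(\ell_{j+1}-\ell_j)|\le C(e_jz_j)^{1/2}$.*

**Proof.** The fits exist and are unique by strong concavity. For $g\in\mathcal S_j$, (2.7) gives $E\pi(m-m_j)(\eta-\eta_j)=E\pi(m-m_j)(\eta-g)$, also after restriction to a cube. Hence $\eta_j$ is, up to a constant factor, a best $L^2$ approximation of $\eta$ on each cube. The same holds for $w_j$, which is a weighted projection of $w$. This proves the opening statements.

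Write $\dot m=m_{j+1}-m_j$ and $\dot w=w_{j+1}-w_j$.

(a) By (2.7), $b_j=NE\pi(w-w_j)(m_j-m)$. Also $E\pi w_j\dot m=0$, so
$$\Delta_j/N=E\pi\dot w\dot m+E\pi(w-w_{j+1})\dot m.$$
The first term is $O(\|\dot w\|\|\dot m\|)$, and the second is $O(\|w-w_{j+1}\|\|\dot m\|)$. The second is also $O(\|\dot m\|^2)$, by (2.7) and $\dot m=V_{j+1}(\eta_{j+1}-\eta_j)+O(\dot m^2)$. These bounds give (a).

(b) We have $\ell_j=m+\delta w_j(Y-m)+(\delta w_j-1)(m-m_j)$. This gives the second bound, and
$$\mathrm{Var}(\ell_j)=\mathrm{Var}(m)+\sigma^2E\pi V_*w_j^2+O[\{x_j+(x_jy_j)^{1/2}\}/N].$$
The first bound follows because, by (2.7),
$$E\pi V_*w_j^2=E\pi V_*w^2-E\pi V_*(w-w_j)^2-2E\pi(V_*-V_j)(w-w_j)w_j.$$

(c) Since $\ell_{j+1}-\ell_j=(1-\delta w_{j+1})\dot m+\delta\dot w(Y-m_j)$, the expectation equals
$$E\pi(m-\theta)\{(w-w_{j+1})\dot m+\dot w(m-m_j)\}+\sigma^2E\pi V_*w\dot w.$$
The first term has the required order, as does the error in replacing $V_*w$ by $V_jw_j$. So does $E\pi V_jw_j\dot w$, which by (2.7) equals $E\pi w_j(V_{j+1}-V_j)(w-w_{j+1})$. ∎

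Cut the sample into $R!$ consecutive blocks of equal size, so that each $I_{ra}$ is a union of blocks. A *cube statistic* $H_B$ is a function of the observations in $B$ and their block labels. Let $\|\cdot\|_q^*$ be the $L^q$ norm when the block sizes are replaced by independent Poisson variables with the same means, all normalizing constants being kept fixed.

**Lemma 2.** *Let $H=\sum_BH_B$, summed over the cubes of level $j$, and let $q\ge2$. Then $\|H-EH\|_q\le C\{\sum_B(\|H_B\|_q^*)^2\}^{1/2}$. If $\|H_B\|_{2q}^*\le C$ for all $B$, then for $t\ge1$,*
$$P(|H-EH|>tk_j^{1/2})\le C\exp(-ct^2)+Ck_j^{1-q}t^{-2q}.$$

**Proof.** Split the cubes into two groups, each of probability at most $2/3$. Consider a group of probability $a$ and a block of size $N'$. The ratio of the binomial to the Poisson probability of $r$ observations in the group is
$$P\{\mathrm{Poi}(N'(1-a))=N'-r\}/P\{\mathrm{Poi}(N')=N'\}\le C.$$
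So the law of the data in that group has bounded density with respect to its Poisson version, under which cubes are independent. Apply the Marcinkiewicz–Zygmund inequality and that of Fuk and Nagaev (1971). The latter states that independent centered variables satisfy
$$P\Big(\Big|\sum H_B\Big|>t\Big)\le Ct^{-2q}\sum E|H_B|^{2q}+2\exp\Big(-ct^2\Big/\sum EH_B^2\Big).$$
This gives both claims with centering at the Poisson mean. The first claim also bounds the difference between the two means, which permits recentering. ∎

Let $K_j$ be the kernel of the projection onto $\mathcal S_j$ in $L^2(\pi V_jf)$. It is $O(k_j)$ and vanishes unless its arguments share a cube. Put $\xi_j=V_j(1-\delta w_j)$ and $\zeta_j=\delta(Y-m_j)$. By (2.7), both have mean zero after multiplication by any member of $\mathcal S_j$. Let $\rho_B^2=k_j\int_B(w-w_j)^2$.

**Lemma 3.** *(a) For bounded symmetric weights $\varpi_{ii'}$ not depending on $j$,*
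$$N\hat\theta_j=\sum_i\ell_j(O_i)+Q_j+\mathcal R_j,\qquad Q_j=\frac1N\sum_{i\ne i'}\varpi_{ii'}\xi_j(O_i)K_j(X_i,X_{i'})\zeta_j(O_{i'}),$$
*where $|E\mathcal R_j|\le C/N$ and $\|\mathcal R_j\|_q\le C\{k_j(k_j+y_j)/N\}^{1/2}$. Both $Q_j$ and $\mathcal R_j$ are sums of cube statistics with bounded norms $\|\cdot\|_q^*$.*

*(b) There is a kernel $K_j'$, of size $O(k_j\rho_B)$ on each $B\times B$ and zero elsewhere, with the following property. Define the centered random function*
$$\kappa_j(O)=\big(V_j(\cdot)K_j(\cdot,X)\zeta_j,\ K_j(\cdot,X)\xi_j+K_j'(\cdot,X)\zeta_j\big),$$
*and put*
$$W_j(I)=N^{1/2}(\mathbf F_{j+1}-\mathbf F_j)+2N^{-1/2}\sum_{i\in I}(\kappa_{j+1}-\kappa_j)(O_i).$$
*Let $e_j^\circ$ be $\langle W_j(I_{21}),W_j(I_{22})\rangle$, shifted by a constant to have mean $E\hat e_j$. Then*
$$\|\hat e_j-e_j^\circ\|_q\le C(k_jv_j/N)^{1/2},\qquad \|\hat e_j-e_j\|_q\le CN^{-5\nu}(k_jv_j)^{1/2}.$$

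**Proof.** We use the expansion device of Bhattacharya and Ghosh (1978). Fix $B$ and $I=I_{ra}$. Let $\vartheta=(\gamma,\lambda)$, and let $\vartheta^*$ hold the coefficients of $(\eta_j,w_j)$. Let $U(O)$ list $1$, $\ell_j$, and all $\vartheta$-derivatives of orders $0,\dots,R$ at $\vartheta^*$ of the summands in (2.3)–(2.5). Put
$$Z=k_j|I|^{-1}\sum_{i\in I}1_B(X_i)U(O_i)-k_jE(1_BU).$$
As $|U|\le C(1+|Y|)$, Rosenthal's inequality gives $\|Z\|_q+\|Z\|_q^*\le C(k_j/N)^{1/2}$.

Multiply (2.3) and (2.4) by $k_j/|I|$. Their population Jacobian at $\vartheta^*$ is block lower triangular. Both diagonal blocks equal $-k_j\int_B\pi V_j\mathbf X\mathbf X^Tf$, which is uniformly invertible. The remaining block is
$$k_j\int_B\pi(w-w_j)\mu''(\eta_j)\mathbf X\mathbf X^Tf=O(\rho_B).\tag{A.1}$$

Replace the equations by their Taylor polynomials of degree $R$ in $\vartheta-\vartheta^*$. They then depend on the data only through $Z$. For $|Z|\le c$, the implicit function theorem gives a solution $\vartheta(Z)$ with bounded derivatives and $\vartheta(0)=\vartheta^*$. The exact equations have residual $O(|Z|^{R+1})$ at $\vartheta(Z)$, and near $\vartheta^*$ their Jacobian is close to the population one. They therefore have a root within $O(|Z|^{R+1})$ of $\vartheta(Z)$. This root is unique by strict concavity and has norm below $C_0$. For $|Z|>c$, all remainder bounds below hold trivially because the fits are bounded.

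(a) Let $\hat t$ be $k_j$ times the contribution of $B$ to (2.5). Up to $O(|Z|^{R+1})$, it is a polynomial in $Z$ of degree at most $R$. The coefficients are bounded and free of $I$, and the constant term is $k_j\int_Bm_jf$. The expectation of this polynomial is a polynomial in $1/|I|$ of degree below $R$, with the same constant term. Now
$$\sum_{r=1}^R(-1)^{r-1}\binom Rr r^a=1\{a=0\}\qquad(a=0,\dots,R-1).\tag{A.2}$$
Hence $N|E\hat\theta_j-Em_j|\le CN(k_j/N)^{(R+1)/2}\le C/N$.

Both $1$ and $w_j$ are polynomials on $B$. So when $|Z|\le c$, (2.3) gives
$$\hat t=\frac{k_j}{|I|}\sum_{i\in I,\,X_i\in B}\big[\ell_j(O_i)+\{1-\delta_iw_j(X_i)\}(\hat m_j-m_j)(X_i)\big].$$
Expand $\hat m_j-m_j$ to second order in its coefficients and use (A.1). The second part of $\hat t$ becomes
$$k_j|I|^{-2}\sum_{i,i'\in I,\,X_i\in B}\xi_j(O_i)K_j(X_i,X_{i'})\zeta_j(O_{i'})+O(\rho_B|Z|^2+|Z|^3),$$
where the first term is $O(|Z|^2)$. Combining these terms as in (2.6) yields $Q_j$; the diagonal cancels by (A.2) with $a=1$. The contribution of $B$ to $\mathcal R_j$ has norm $\|\cdot\|_q^*$ at most $C\{\rho_B+(k_j/N)^{1/2}\}$. Since $\sum_B\rho_B^2=k_jy_j/N$ and $E\ell_j=Em_j$, Lemma 2 proves (a).

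(b) Inverting the Jacobian gives $\hat{\mathbf F}_j-\mathbf F_j=|I|^{-1}\sum_{i\in I}\kappa_j(O_i)+O(|Z|^2)$ on $B$, where $K_j'$ comes from (A.1). Let $e_B$ be the contribution of $B$ to $e_j$. In $L^2(B)$, the random part of $W_j(I)$ has moment norms $O(1)$. The error in replacing $N^{1/2}(\hat{\mathbf F}_{j+1}-\hat{\mathbf F}_j)$ by $W_j(I)$ has moment norms $O\{(k_j/N)^{1/2}\}$.

Thus, under either sampling scheme, $B$ contributes $O\{(k_j/N)^{1/2}(1+e_B)^{1/2}\}$ to $\hat e_j-\langle W_j(I_{21}),W_j(I_{22})\rangle$, and $O\{(1+e_B)^{1/2}\}$ to $\hat e_j-e_j$. Lemma 2 gives the first bound and $\|\hat e_j-E\hat e_j\|_q\le Cv_j^{1/2}$. Summing means gives $|E\hat e_j-e_j|\le C(k_j/N)^{1/2}(k_jv_j)^{1/2}$. The second bound follows from the range of $k_j$. ∎

**Proof of Theorems 1 and 2(a).** The centered linear term in Lemma 3(a) is orthogonal to $b_j+Q_j$. Its covariance with $\mathcal R_j$ is $O[\{k_j(k_j+y_j)\}^{1/2}]$, and $E(Q_j+\mathcal R_j)^2\le Ck_j$. Lemma 1 now gives (2.8).

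For Theorem 2(a), take $k_j$ to be a large multiple of $N^{d/s}$, so that $x_j\le Ck_j$. If $|\alpha-\beta|<d/2$, then $x_jy_j\le Ck_j$. If $\alpha\ge\beta+d/2$, then $y_j\le C$. If $\beta\ge\alpha+d/2$, then $x_j$ is small enough for $-cy_j$ to absorb $Cb_j^2$. Discarding boundedly many observations changes only the constant. ∎

We next study how the selector depends on a single observation. Put $S_j^\circ=S_j-\mathcal R_{j+1}+\mathcal R_j$, $\varphi_i=\varphi(O_i)$ and $\mathcal L=\sum_i\varphi_i$. Let $E_i$ integrate out $O_i$, and write $\partial_iT=E_i(\varphi_iT)$.

**Lemma 4.** *(a) If $S$ is any of $S_j$, $S_j^\circ$ and $E_iS_j^\circ$, then for $t\ge1$ and $q\ge2$,*
$$P(|S-\Delta_j|>tv_j^{1/2})\le C\exp(-ct^2)+C\{(u_j\wedge1)/t^2\}^q.$$

*(b) $\sum_i(\|\partial_iS_j^\circ\|_2+\|\partial_ie_j^\circ\|_2)\le C(v_jz_j)^{1/2}$.*

*(c) $\sum_iE|\varphi_i|(S_j^\circ-E_iS_j^\circ)^2\le Cv_j$ and $\sum_iE|\varphi_i|(e_j^\circ-E_ie_j^\circ)^2\le Ck_jv_j$.*

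**Proof.** We have $|\ell_{j+1}-\ell_j|\le C(1+|Y|)|\mathbf F_{j+1}-\mathbf F_j|$. Equivalence of norms for polynomials gives $\sup|\mathbf F_{j+1}-\mathbf F_j|\le C(k_je_j/N)^{1/2}$. By Rosenthal's inequality, the centered linear part of $S_j$ has norm $\|\cdot\|_{2q}$ at most $Ce_j^{1/2}$. Lemma 2 handles the other parts, since $k_j^{1-q}\le N^{-\nu q}$. This proves (a) for $S_j$ and $S_j^\circ$.

Given $O_i$, the terms of $Q_j$ involving $O_i$ form a centered independent sum, with conditional moment norms at most $C(1+|\delta_iY_i|)(k_j/N)^{1/2}$. This gives the first bound in (c). It also gives $\|S_j^\circ-E_iS_j^\circ\|_{2q}\le CN^{-5\nu}v_j^{1/2}$, which completes (a). The second bound in (c) follows from the independence of the two halves, $\|\kappa_j(O)\|^2\le Ck_j(1+|Y|)^2$ and $E\|W_j(I)\|^2\le Cv_j$.

For (b), define
$$g_j(x)=E\{\varphi\zeta_jK_j(x,X)\}=\int K_j(x,\cdot)\pi f\{\sigma^2V_*w+(m-\theta)(m-m_j)\},$$
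$$\tilde g_j(x)=E\{\varphi\xi_jK_j(x,X)\}=\int K_j(x,\cdot)\pi fV_j(m-\theta)(w-w_j).$$
These are bounded members of $\mathcal S_j$, and $\|g_j-\sigma^2w\|+\|\tilde g_j\|\le C(z_j/N)^{1/2}$. Now
$$\partial_iQ_j=N^{-1}\sum_{i'\ne i}\varpi_{ii'}(\xi_jg_j+\zeta_j\tilde g_j)(O_{i'}).$$
The variable $\xi_jg_j+\zeta_j\tilde g_j$ is centered. In $L^2$ it is within $C(z_j/N)^{1/2}$ of $\sigma^2V_*w(1-\delta w)$, which does not depend on $j$. Hence $\|\partial_i(Q_{j+1}-Q_j)\|_2\le Cz_j^{1/2}/N$. With Lemma 1(c), this gives the bound for $S_j^\circ$.

Likewise $E\varphi\kappa_j$ is within $C(z_j/N)^{1/2}$ of $(\sigma^2V_*w,0)$. So $\|E\varphi(\kappa_{j+1}-\kappa_j)\|\le C(z_j/N)^{1/2}$, and Cauchy–Schwarz gives the bound for $e_j^\circ$. ∎

Put
$$\chi_j=\prod_{j\le l<j_1}\omega_l,\qquad a_j=\min(1,A/u_j),\qquad \bar a_j=\min_{j\le l<j_1}a_l.$$
Then $\chi_j$ is the probability, given the data, that $\hat\jmath\le j$. Let $\mathsf p_l$ be the largest value of $P(S^2\ge Ak_l\tau_l/2)$ among the statistics $S$ of Lemma 4(a) at level $l$. Let $\mathsf q_j=\min\{1,(Ak_j\tau_j/\Delta_j^2)^4\}$.

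Since $(k_lv_l)^{1/2}\le2N^\nu k_lu_l$, Lemma 3(b) shows that
$$2/3\le\hat u_l/u_l\le3/2\quad\text{for all }l,\ \text{except with negligible probability.}\tag{A.3}$$

**Lemma 5.** *For $A\ge1$, up to a negligible term,*
$$|E\mathcal L\chi_j|\le C\bar a_j\Big\{\mathsf q_j^{1/8}\sum_{l\ge j}\mathsf p_l^{1/8}(k_l+z_l)^{1/2}+N^{3\nu}+N^{-3\nu}z_j^{1/2}\Big\}.$$

**Proof.** Let $T$ have coordinates $T_l=S_l/v_l^{1/2}$ and $T_l'=(\hat e_l/k_l+N^{-\nu})/u_l$ for $l\ge j$. Define $T^\circ$ in the same way from $S_l^\circ$ and $e_l^\circ$. Take a smooth map $\varrho:\mathbb R\to[1/2,2]$ that has bounded derivatives and is the identity on $[2/3,3/2]$. Replacing each $\hat u_l$ by $u_l\varrho(T_l')$ turns $\chi_j$ into a smooth function $H(T)$. By (A.3), this changes $E\mathcal L\chi_j$ negligibly.

As a function of $\log u$, $\log\tau(u)$ has derivative in $[-1,1]$ and bounded second derivative. So the $l$th factor of $H$ lies in $[0,1]$, and it and its first two derivatives are $O(a_l)$. All first and second partial derivatives of $H$ are therefore $O(\bar a_j)$.

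The derivative in $T_l$ vanishes unless both $v_lT_l^2\ge Ak_l\tau_l/2$ and $v_jT_j^2\le4Ak_j\tau_j$. The first inequality holds somewhere on the segment from $T$ to $T^\circ$ with probability at most $2\mathsf p_l$. The second does so with probability at most $C\mathsf q_j$. Indeed, if $\Delta_j^2\ge16Ak_j\tau_j$, it forces $S_j$ or $S_j^\circ$ to be at least $|\Delta_j|/2$ away from $\Delta_j$, and Lemma 4(a) applies. The same probability bounds hold at $E_iT^\circ$.

By the mean value theorem, Hölder's inequality, $\|\mathcal L\|_2\le CN^{1/2}$ and Lemma 3,
$$E|\mathcal L\{H(T)-H(T^\circ)\}|\le C\bar a_j\sum_{l\ge j}\{(\mathsf q_j\mathsf p_l)^{1/8}(k_l+z_l)^{1/2}+N^\nu\}.$$
Next, $E\mathcal LH(T^\circ)=\sum_iE\varphi_i\{H(T^\circ)-H(E_iT^\circ)\}$. By Taylor's theorem this equals
$$\sum_iE\{\nabla H(E_iT^\circ)\cdot\partial_iT^\circ\}+O\Big(\bar a_j\sum_iE|\varphi_i|\,|T^\circ-E_iT^\circ|_1^2\Big),$$
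where $|\cdot|_1$ is the sum of absolute coordinates. By Lemma 4(b), the first sum is at most $C\bar a_j\sum_{l\ge j}\{(\mathsf q_j\mathsf p_l)^{1/4}+N^{-4\nu}\}z_l^{1/2}$ in absolute value. There are $O(\log N)$ levels, so by Lemma 4(c) the remainder is $O(\bar a_jN^{2\nu}\log^2N)$. Using $z_l\le Cz_j$ completes the proof. ∎

**Proof of Theorem 3.** It suffices to treat $n=3N$.

(i) *Reduction to one fold.* Let $G_a$ be $N$ times the error of the $a$th summand in (3.2). Then $D_n=3(EG_1^2-N\Lambda)+6EG_1G_2$. The level used in $G_1$ is independent of fold 1, so Theorem 1 bounds the first term.

Given the data in fold 2, $G_1$ and $G_2$ are independent. The conditional mean of $G_1$ is that of $b_{\hat\jmath}$, up to $O(1/N)$. The conditional mean of $G_2$ is
$$\mathcal L+\sum_jP(\hat\jmath=j)\{N(\hat\theta_j-\theta)-\mathcal L\},$$
with all statistics computed on fold 2. By Jensen's inequality and Lemmas 1 and 3, the last sum has second moment at most $CE(k_{\hat\jmath}+z_{\hat\jmath}+b_{\hat\jmath}^2)$. Write $\bar z=Ez_{\hat\jmath}$. The Cauchy–Schwarz and Young inequalities give
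$$D_n\le CE(k_{\hat\jmath}+x_{\hat\jmath}+b_{\hat\jmath}^2)-c\bar z+6|E\mathcal Lb_{\hat\jmath}|.\tag{A.4}$$

(ii) *A reference level.* Put $\bar\Delta_j^2=a_j\min(\Delta_j^2,Ak_j\tau_j)$. By Lemma 1(a),
$$\bar\Delta_j^2\le C_*k_j\min\{(u_j\wedge1)(x_j\wedge y_j),\ \log(3+1/u_j)\}\le C_*k_j\log\{1+(x_j\wedge y_j)\}.\tag{A.5}$$
For the last step, use the first entry of the minimum when it is at most one, and the second otherwise. We claim that there is a level $J$ such that
$$x_J\le C_*k_J,\qquad k_J+b_{j_1}^2\le C_*\psi_N,\qquad \Delta_l^2\le k_l\tau_l\ \ (l\ge J),\qquad \bar\Delta_j^2\le C_*\psi_N2^{-c_*|j-J|}.\tag{A.6}$$

If $|\alpha-\beta|\ge d/2$, take $k_J$ to be a large multiple of $N^{d/s}$. Here $d<s\le2(\alpha\vee\beta)$. So $x_j\wedge y_j\le\varepsilon(k_J/k_j)^{2(\alpha\vee\beta)/d}$, with $\varepsilon$ as small as we wish. Lemma 1(a) and (A.5) give the last two claims. The first follows from $s\le2\beta+d$. By (2.9), $z_{j_1}\le Ck_{j_1}$, so $b_{j_1}^2\le Ck_{j_1}(x_{j_1}\wedge y_{j_1})\le C_*k_J$.

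If $|\alpha-\beta|<d/2$, take $k_J$ to be a large multiple of $(N^2/\log N)^{d/(2s)}$, so that $\psi_N\asymp k_J\log N$. Since $s<2(\alpha\wedge\beta)+d$, we have $z_l\le k_lN^{-c_*}$, and hence $\tau_l\ge c_*\log N$, for $l\ge J$. For these $l$ also
$$b_l^2+\Delta_l^2\le Cx_ly_l\le\varepsilon k_J(\log N)(k_J/k_l)^{2(\alpha+\beta)/d}.$$
For $j<J$, (A.5) gives $\bar\Delta_j^2\le C_*k_j\log N$. This proves (A.6). In both cases $j_0<J<j_1$ by (2.9).

(iii) *The cost of large bandwidths.* By (A.3) and Lemma 4(a), $E\chi_j\le Ca_j\mathsf q_j$ up to a negligible term. Also $a_je_j\le Ak_j$. Apply Minkowski's inequality to
$$b_{\hat\jmath}=b_{j_1}-\sum_{j<j_1}1\{\hat\jmath\le j\}\Delta_j,\qquad x_{\hat\jmath}^{1/2}\le Cx_J^{1/2}+\sum_{j<J}1\{\hat\jmath\le j\}e_j^{1/2}.$$
With (A.6), this gives
$$E(x_{\hat\jmath}+b_{\hat\jmath}^2)\le C_*\psi_N.\tag{A.7}$$
When $|\alpha-\beta|<d/2$, the same argument applied to $z$ gives $\bar z\le C_*k_J$.

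(iv) *The cost of small bandwidths.* Let $\Gamma=\max_{J\le l<j_1}\min(e_l,Ak_l)$. Suppose $l\ge J$ and $A\ge25$. By (A.6), the event defining $\mathsf p_l$ implies $(S-\Delta_l)^2>Av_l\log(3+1/u_l)/4$. Apply Lemma 4(a) with $q\ge16/\nu$. For large $A$ it gives
$$\mathsf p_l\le CA^{-1}\{\min(1,\Gamma/k_l)^{16}+N^{-16}\}\qquad(l\ge J).\tag{A.8}$$
On the event in (A.3), the factor $\Psi$ at level $l$ equals one whenever $e_l\le Ak_l/4$.

Suppose that $l\ge J$, that $Ak_l\ge\Gamma$, and that $e_i\le Ak_i/4$ for all $i>l$. Then $\sum_{i\ge l}\mathsf p_i\le CA^{-1}\log A+o(1)\le1/4$. Hence $P(\hat\jmath\le l)\ge ca_l$, and Lemma 1 gives
$$a_lz_l\le C\bar z.\tag{A.9}$$
We use this twice. The largest $l$ with $\min(e_l,Ak_l)\ge\Gamma/4$ meets the requirements. As $a_le_l\ge\min(e_l,Ak_l)/2$, it follows that $\Gamma\le C\bar z$. Next, let $J'$ be the least $l\ge J$ with $Ak_l\ge4\Gamma$, or $j_1$ if there is none. Then $z_{J'}\le C\bar z$, by (A.9) if $J'<j_1$ and by Lemma 1 otherwise. Also $Ak_{J'}\le Ak_J+C\Gamma$.

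At levels $l\ge J'$, $E(1-\omega_l)\le\mathsf p_l$ up to a negligible term. So by (A.8),
$$Ek_{\hat\jmath}\le k_{J'}+\sum_{l\ge J'}k_{l+1}\mathsf p_l+o(1)\le Ck_J+C\bar z/A.\tag{A.10}$$

(v) *The covariance term.* Put $M=\bar z+Ak_J$. For $l\ge j$,
$$(\bar a_jz_l)^{1/2}\le Cz_{J'}^{1/2}+\sum_{l\le i<J'}(a_ie_i)^{1/2}\le CM^{1/2}.$$
Use $\mathsf p_l\le1$ when $k_l\le M$, and (A.8) otherwise, to obtain
$$\bar a_j^{1/2}\sum_{l\ge j}\mathsf p_l^{1/8}(k_l+z_l)^{1/2}\le CM^{1/2}\{1+\log_+(M/k_j)\}.$$
Since $M\ge N^{10\nu}$, we also have $\bar a_j^{1/2}(N^{3\nu}+N^{-3\nu}z_j^{1/2})\le CN^{-2\nu}M^{1/2}$.

Now $E\mathcal Lb_{\hat\jmath}=-\sum_j\Delta_jE\mathcal L\chi_j$. If $\Delta_j^2>N^\nu v_j$, then $\chi_j=0$ except with negligible probability, by Lemma 4(a). Otherwise $a_j\Delta_j^2\le N^\nu\bar\Delta_j^2$. In all cases $a_j\mathsf q_j^{1/4}\Delta_j^2=\bar\Delta_j^2$. Lemma 5 and (A.6) therefore give
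$$|E\mathcal Lb_{\hat\jmath}|\le C_*(\psi_NM)^{1/2}\{1+\log(M/k_J)\}.\tag{A.11}$$
If $|\alpha-\beta|<d/2$, then $M\le C_*k_J$ by (iii), and (A.11) is at most $C_*\psi_N$. Otherwise $\psi_N\asymp k_J$, and for any fixed $\varepsilon>0$ it is at most $\varepsilon\bar z+C_*\psi_N$.

Insert (A.7), (A.10) and (A.11) in (A.4) to obtain
$$D_n\le C_*\psi_N-(c-C/A-6\varepsilon)\bar z.$$
The constants $c,C$ do not depend on $A,\alpha,\beta$. Taking $A$ large and $\varepsilon$ small proves the theorem. ∎

We turn to the lower bounds. The sample size is now $n$, and constants may depend on $\alpha,\beta$. Let $\phi\ne0$ be smooth, supported inside the unit cube, bounded by one, and odd under reflection of the first coordinate about $1/2$. Divide $[0,1]^d$ into $k=h^{-d}$ cubes with lower corners $x_B$. Put
$$\Xi(x)=\sum_B\varsigma_B\,\phi\{(x-x_B)/h\},$$
where the $\varsigma_B$ are independent uniform signs. Priors of this type are used by Robins et al. (2009). The laws below satisfy Conditions 1 and 2 if $\epsilon\le c_0h^\beta$ and $\rho\le c_0h^\alpha$, for a small constant $c_0$.

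We use the identity behind the van Trees inequality (Gill and Levit (1995)). For fixed signs, consider a smooth family indexed by $t$, with sample score $\mathcal U$ and mean $\theta(t)$. Give $t$ a squared-cosine density $\Pi$ on a fixed small interval. For a smooth function $v$, put $T=v\,\mathcal U+(v\Pi)'/\Pi$. We may assume that $\hat\theta$ has finite Bayes risk. Integration by parts gives $E(\hat\theta-\theta)T=Ev\theta'$, so
$$E\{n(\hat\theta-\theta)-T\}^2=E(D_n+n\Lambda-2nv\theta'+v^2\mathcal U^2)+O(1).\tag{A.12}$$

**Lemma 6.** *Let $\mathcal H_1$ be the family with $m=t+\epsilon\Xi$, $w=2+\rho\Xi$ and $f=w/2$. Obtain $\mathcal H_0$ by setting the smaller of $\epsilon,\rho$ to zero, or either one if they are equal. Let $\bar D_i$ be the positive part of the largest deficiency of $\hat\theta$ on $\mathcal H_i$, and put $\Upsilon=1+n\epsilon^2+n\rho^2$. If $n\epsilon\rho\le k\le n^{1-c}$ and $n$ is large, then*
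$$c\,n^2\epsilon^2\rho^2\le\bar D_1+\Upsilon+\exp(Cn^2\epsilon^2\rho^2/k)(\bar D_0+\Upsilon).$$

**Proof.** A case is complete with probability $1/2$, and its covariate is then uniform. The covariate of an incomplete case has density $1+\rho\Xi$. Since $\int\Xi=0$,
$$\theta=t+\tfrac12\epsilon\rho\textstyle\int\phi^2,\qquad \Lambda=2V(t)+O(\epsilon^2+\rho^2).$$
The score $\mathcal U=\sum_i\delta_i\{Y_i-m(X_i)\}/V\{m(X_i)\}$ has variance $n/\{2V(t)\}+O(n\epsilon^2)$. Take $v=2V(t)$. The right side of (A.12) is then $ED_n+O(\Upsilon)$. Moreover, $T-2\sum_i\delta_i(Y_i-t)$ has second moment $O(\Upsilon)$: apart from the prior term, it is a sum of independent centered variables with variance $O(\epsilon^2)$.

Put $Z=n(\hat\theta-t)-2\sum_i\delta_i(Y_i-t)$ and $\Delta=n\epsilon\rho\int\phi^2/2$. Under the two joint laws of $t$ and the data,
$$E_0Z^2\le C(\bar D_0+\Upsilon),\qquad E_1(Z-\Delta)^2\le C(\bar D_1+\Upsilon).\tag{A.13}$$

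Condition on $t$, and on the cube and the value of $\delta$ for each observation. These have the same law under both hypotheses. The event $\mathcal G$ that no cube holds more than $2n/k$ observations has probability tending to one.

Given the sign, the likelihood of a cube has one factor from its complete cases and one from its incomplete cases. One factor is shared by the two hypotheses. Let $\bar\varsigma$ be the posterior mean of the sign based on that factor. Then $E_0\bar\varsigma=0$. Also $E_0\bar\varsigma^2$ is at most the squared Hellinger distance between the two versions of the factor. So on $\mathcal G$ it is at most $Cn(\epsilon\vee\rho)^2/k$.

Let $A_\pm$ be the likelihood ratios of the other factor under the two signs, relative to its null version. The likelihood ratio of the cube is
$$\tfrac12(A_++A_-)+\tfrac12\bar\varsigma(A_+-A_-).$$
Put $a=\epsilon\wedge\rho$. For one observation, the null expectation of the product of two such ratios is $1\pm c_ta^2+O(a^4)$, according as the signs agree or differ, with $c_t$ bounded. This is immediate for incomplete cases. For complete cases, the density ratio of mean $t+u$ to mean $t$ is $1+u(Y-t)/V(t)$ plus a term of $L^2$ norm $O(u^2)$ that is orthogonal to $1$ and $Y$.

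On $\mathcal G$ it follows that $E_0(A_++A_-)^2/4\le1+C(na^2/k)^2$ and $E_0(A_+-A_-)^2\le Cna^2/k$. Under the null, $\bar\varsigma$ is independent of $A_\pm$. So the likelihood ratio of a cube has second moment at most $1+C(n\epsilon\rho/k)^2$. Multiplying over cubes and arguing as in Brown and Low (1996),
$$\Delta P_1(\mathcal G)\le E_1|Z-\Delta|+E_1|Z|1_{\mathcal G}\le\{E_1(Z-\Delta)^2\}^{1/2}+\{\exp(Cn^2\epsilon^2\rho^2/k)E_0Z^2\}^{1/2}.$$
Now apply (A.13). ∎

**Proof of Theorem 4.** Take a dyadic $h$ within a factor of two of $c_1\{(\log n)^{1/2}/n\}^{1/s}$, with $\epsilon=c_0h^\beta$ and $\rho=c_0h^\alpha$. Then $\mathcal H_1\subset\mathcal E(\alpha,\beta)$. Under $\mathcal H_0$ the curve with the larger index is constant, so $\mathcal H_0\subset\mathcal E(\alpha',\beta')$.

We have $n^2\epsilon^2\rho^2/k\asymp c_1^{2s}\log n$ and $n^2\epsilon^2\rho^2\asymp\psi_n$. Since $s<2(\alpha\wedge\beta)+d$, there is $\iota'\in(0,\iota)$, not depending on $c_1$, with $\bar D_0+\Upsilon\le n^{d/s-\iota'}$ for large $n$. Choose $c_1$ so small that the exponential factor in Lemma 6 is at most $n^{\iota'/2}$. The lemma then gives $\bar D_1\ge c\psi_n$. ∎

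**Proof of Theorem 2(b).** (i) Suppose $\alpha<\beta+d/2$, so that $s=\max(2\beta,\alpha+\beta+d/2)<2\beta+d$. Take a dyadic $h\in[C_1n^{-1/s},2C_1n^{-1/s}]$ and $\epsilon=c_0h^\beta$, and define $\rho$ by $n^2\epsilon^2\rho^2=k$.

For large $C_1$ we have $\rho\le c_0h^\alpha$, because $2\alpha+2\beta+d\le2s$. So both families in Lemma 6 lie in $\mathcal E(\alpha,\beta)$. Also $n\epsilon^2\ge c_0^2C_1^{2\beta}$ and $n\epsilon^2=o(k)$. Hence $\Upsilon/k$ can be made as small as we wish, and Lemma 6 gives $\bar D_0\vee\bar D_1\ge ck\asymp n^{d/s}$.

(ii) Suppose $\alpha\ge\beta+d/2$, so that $s=2\beta+d$. Take $h\asymp n^{-1/s}$, $\epsilon=c_0h^\beta$ and
$$\pi=\tfrac12,\qquad \eta=2t+\epsilon\Xi,\qquad f\propto\exp\{\Omega(\eta)/2\}.$$
Because $\phi$ is odd, the normalizing constant does not depend on the signs, and each cube has probability $1/k$. The score for $t$ is exactly $\mathcal U=\sum_i\varphi_i$, and $\theta'=\Lambda$. With $v=1$, the right side of (A.12) is $ED_n+O(1)$.

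Now $n\theta+\mathcal U=\sum_i\{(1-2\delta_i)m(X_i)+2\delta_iY_i\}$. Averaging (A.12) over the signs therefore gives
$$ED_n+C\ge E\,\mathrm{Var}\Big\{\sum_i(1-2\delta_i)m(X_i)\ \Big|\ t,O_1,\dots,O_n\Big\}=\sum_BE(1-\bar\varsigma_B^2)T_B^2.$$
The equality holds because the signs are independent a posteriori. Here $\bar\varsigma_B$ is the posterior mean of $\varsigma_B$, and $T_B=\sum_{X_i\in B}(1-2\delta_i)\,m_B(X_i)$, where $m_B$ is half the difference between the two possible regression functions on $B$.

Put $a=n\epsilon^2/k$, which is of order $c_0^2$. The terms of $T_B$ are centered, so $ET_B^2\ge ca$ and $ET_B^4\le Ca^2$. The Hellinger bound used in Lemma 6 gives $E\bar\varsigma_B^4\le E\bar\varsigma_B^2\le Ca$. Each summand is therefore at least $ca-Ca^{3/2}$, with constants not depending on $c_0$. For small $c_0$ and large $n$, it follows that $ED_n$ is at least a positive multiple of $k\asymp n^{d/s}$. ∎

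## References

Bhattacharya, R. N. and Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. *Ann. Statist.* **6**, 434-451.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524-2535.

Chen, J., Fan, J., Li, K.-H. and Zhou, H. (2006). Local quasi-likelihood estimation with data missing at random. *Statist. Sinica* **16**, 1071-1100.

Cheng, P. E. (1994). Nonparametric estimation of mean functionals with data missing at random. *J. Amer. Statist. Assoc.* **89**, 81-87.

Dalalyan, A. S. (2007). Stein shrinkage and second-order efficiency for semiparametric estimation of the shift. *Math. Methods Statist.* **16**, 42-62.

Dalalyan, A. S., Golubev, G. K. and Tsybakov, A. B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. *Ann. Statist.* **34**, 169-201.

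Dhaene, G. and Jochmans, K. (2015). Split-panel jackknife estimation of fixed-effect models. *Rev. Econom. Stud.* **82**, 991-1030.

Efromovich, S. and Low, M. (1996). On optimal adaptive estimation of a quadratic functional. *Ann. Statist.* **24**, 1106-1125.

Fan, J., Heckman, N. E. and Wand, M. P. (1995). Local polynomial kernel regression for generalized linear models and quasi-likelihood functions. *J. Amer. Statist. Assoc.* **90**, 141-150.

Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* **16**, 643-660.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli* **1**, 59-79.

Golubev, G. and Härdle, W. (2002). On adaptive smoothing in partial linear models. *Math. Methods Statist.* **11**, 98-117.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* **66**, 315-331.

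Han, F. and Ding, P. (2026). Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692.

Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. *Ann. Math. Statist.* **41**, 783-801.

Ichimura, H. and Linton, O. (2005). Asymptotic expansions for some semiparametric program evaluation estimators. In *Identification and Inference for Econometric Models* (Edited by D. W. K. Andrews and J. H. Stock). Cambridge University Press, Cambridge.

Imbens, G. W., Newey, W. K. and Ridder, G. (2005). Mean-square-error calculations for average treatment effects. Working paper.

Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454-466.

Li, J. and Simchi-Levi, D. (2026). Semiparametric efficiency in sequential experiments: characterization and design via average propensity. arXiv:2606.31190.

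Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Liu, L., Mukherjee, R., Robins, J. M. and Tchetgen Tchetgen, E. (2021). Adaptive estimation of nonparametric functionals. *J. Mach. Learn. Res.* **22**. arXiv:1608.01364.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Quenouille, M. H. (1956). Notes on bias in estimation. *Biometrika* **43**, 353-360.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* **3**, 1305-1321.
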